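# Information-Theoretic Limits for Rectangular Spiked Matrix Models of Sublinear Rank with Rotationally Invariant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mutual information of rectangular spiked matrix models with trace-ensemble noise for every number of spikes $r=o(N)$. Each spike may have its own strength and its own pair of centered priors. Up to $o(Nr)$, the mutual information is a sum of $r$ rank-one terms, each the minimum of an explicit function of two scalars. For $r=1$, this proves that the saddle point equations recently obtained by the replica method govern the model at every signal-to-noise ratio. We also compute the minimum mean square errors under vanishing side information. Two examples show that neither the condition $r=o(N)$ nor the side information can be dropped.

## I. Introduction

Large data matrices seldom have only one informative direction, and their noise seldom has independent entries. A model of Principal Component Analysis (PCA) allowing for both features is
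$$Y=\frac1N U\Lambda V^\top+Z=\frac1N\sum_{k=1}^r\lambda_ku_kv_k^\top+Z. \tag{1}$$
Here $U\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{M\times r}$ are unknown, $\Lambda=\operatorname{diag}(\lambda_k)$ collects the signal-to-noise ratios (SNRs), and $Z$ is rotationally invariant (RI) noise. The information-theoretic (IT) problem is to find the mutual information and the minimum mean square error (MMSE).

For Gaussian noise and fixed rank, the answer is known [2], [3]. At growing rank, the symmetric Gaussian model reduces to rank one for RI signals with $r=o(N)$ [4]. For i.i.d. signals, [5] proves such a reduction when $r=o(\sqrt{\log N})$, under additional hypotheses, and conjectures it for $r=o(N)$; see also [6].

For RI noise, the available formulas are rank-one replica predictions. They were obtained in [7], [8] for symmetric matrices, and by Chen, Skerk, Barbier, Camilli, Ma and Zhang [1] for model (1). The latter is the work closest to ours. These predictions match the state evolution of orthogonal approximate message passing (OAMP) [9], [10]. Rigorous formulas with RI disorder exist for other problems, including linear regression with special designs or at high temperature [11], [12], and unplanted Ising spin glasses [13].

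*Contributions.* First, we prove a two-scalar variational formula for the rank-one problem and show that its largest minimizer solves the saddle point equations of [1]. Second, we extend the formula to every rank $r=o(N)$, with unequal strengths and priors, and show that the spikes decouple. This range of ranks is optimal. Third, we obtain the MMSEs under vanishing side information. Fourth, we show that the spike MMSE predicted in [1] can fail without side information.

*Status of the Results.* The replica method is not used, and there is no high-temperature, convexity or uniqueness assumption. Our functional replaces the contour-integral free entropy of [1]. We match the saddle point equations, but do not compare the two functionals term by term. We make no algorithmic claim at growing rank.

Several ideas come from earlier work. The transform (4) is a variant of those of Reeves [14]. The interpolation is in the spirit of [15], [16], and deriving overlap concentration from side information is standard at fixed rank [17]. Lemma 1 adapts an argument of Polyanskiy and Wu [18]. Lemma 6 adapts the classical uniqueness proof for semiconcave solutions of Hamilton–Jacobi equations [19, §3.3].

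*Organization.* Section II collects the tools and Section III the assumptions. Section IV states the theorems, and Section V relates them to [1]. Section VI proves the main theorem. The remaining proofs are in the Appendices.

## II. Preliminaries

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Posterior means are written $\langle\cdot\rangle$. The letters $G,G'$ denote independent standard Gaussian arrays, and $C$ is a constant that may change. We set $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

For matrices of size $O(r)$, $X\approx X'$ means $\mathbb E\|X-X'\|_F^2=o(r)$. If the operator norms have bounded moments, it suffices to check this in probability.

*Variational Bounds.* Let $T\sim P$ and let $O$ be the data. For any function $F$ and any density $q$,
$$\mathbb EF(T,O)-\mathbb E\log\!\int\! e^{F(t,O)}P(dt)\le I(T;O)\le\mathbb E\log\frac{p(O|T)}{q(O)}. \tag{2}$$

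*Gaussian Channels.* Let $T$ be an $n\times d$ matrix, observed through $O$ and $y=TH^{1/2}+G$ with $H\succeq0$. Put $E(H)=\frac1n\mathbb E(T-\langle T\rangle)^\top(T-\langle T\rangle)$. Then $I(T;O,y)$ is concave in $H$, with gradient $\frac n2E(H)$, and $E$ is nonincreasing [20], [21]. Estimating the residual linearly gives, for invertible $E(H)$ and $H'\succeq0$,
$$E(H+H')\preceq\big(E(H)^{-1}+H'\big)^{-1}. \tag{3}$$
We often use that gradients of convergent concave functions converge wherever the limit is differentiable.

*Regular Functions.* Call a continuous concave $\psi$ on $[0,\infty)$ *regular* if $k_\psi(t)=\frac1{2\psi'(t+)}-1-t$ is finite, nonnegative and nondecreasing. Define
$$\Phi_\psi(p)=\sup_{t\ge0}\Big[\psi(t)-\tfrac12\log(1+t+p)\Big],\qquad p\ge0. \tag{4}$$
This function is finite and Lipschitz. For $p=k_\psi(t)$, the sign of the derivative shows that the supremum is attained at $t$. Hence
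$$\psi(t)=\min_{p\ge0}\Big[\Phi_\psi(p)+\tfrac12\log(1+t+p)\Big],\quad\text{attained at }p=k_\psi(t). \tag{5}$$
For a nondegenerate prior $P$ with unit second moment, let $i_P(t)=I(x;\sqrt t\,x+G)$, so that $2i_P'=\operatorname{mmse}_P$. By (3), $i_P$ is regular. So is any limit of per-entry informations of such signals, with any other data present, provided its derivative is positive.

*A Lattice Inequality.* For $0\prec L\preceq L'$ and diagonal $\rho,\rho'\succeq0$,
$$\log\det(L+\rho\wedge\rho')+\log\det(L'+\rho\vee\rho')\le\log\det(L+\rho)+\log\det(L'+\rho'). \tag{6}$$
Indeed, $\log\det(K+D)-\log\det K$ decreases in $K$ when $D\succeq0$. Now minimize $\log\det(L+\rho)$, or an integral of such terms, plus a continuous separable function of $\rho$ over a box. By (6), the minimizers form a lattice, and the largest one is nondecreasing in $L$. This is Topkis's argument [22].

*Concentration and Transport.* If $T$ has $n$ i.i.d. rows in $\mathbb R^d$, with bounded sub-Gaussian norm and $d=o(n)$, then [23, Remark 5.40]
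$$\|T^\top T-\mathbb ET^\top T\|/n\to0\quad\text{in every }L^q. \tag{7}$$
We also use two transport inequalities [24, Chs. 2 and 6]. A law at relative entropy $\kappa$ from a product law on $\mathbb R^d$ can be coupled to it so that, on average, at most $\sqrt{d\kappa/2}$ coordinates differ. A law at relative entropy $\kappa$ from Haar measure on $SO(n)$ can be coupled to it at mean Frobenius distance at most $C\sqrt{\kappa/n}$.

## III. The Rectangular Spiked Matrix Model of Sublinear Rank

We consider (1) with $M/N\to\alpha\in(1,\infty)$ and $1\le r=o(N)$.

**Assumption 1 (Signal).** All entries of $U$ and $V$ are independent. Those of $u_k$ and $v_k$ have laws $P_{\mathsf u,k}$ and $P_{\mathsf v,k}$, which are centered, uniformly sub-Gaussian and of unit second moment. The $\lambda_k\ge0$ are uniformly bounded. All these parameters may depend on $N$. If $r=1$ and the parameters are fixed, centering may be replaced by positive variance.

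**Assumption 2 (Noise).** The matrix $Z$ is independent of the signal and bi-orthogonally invariant. Moreover:

(a) The empirical spectral measure of $ZZ^\top$ converges in probability to a law $\mu$ with bounded density and compact support in $(0,\infty)$. Each moment of $\|Z\|$ is bounded in $N$, and $\mathbb P(\|Z\|\le C_0)\to1$ for some $C_0$.

(b) There is a potential $W\in C^1([0,\infty))$, with polynomially bounded derivative, such that the law of $Z$ has relative entropy $\kappa_N=o(N)$ with respect to the trace ensemble
$$f(Z)\propto e^{-\mathcal W(Z)},\qquad \mathcal W(Z)=\tfrac N2\operatorname{Tr}W(ZZ^\top).$$

For the trace ensemble itself, $\kappa_N=0$. The potential need not be analytic, and the support of $\mu$ may have several components.

For $h=(h_{\mathsf u},h_{\mathsf v})\ge0$, we write $y_h=(\sqrt{h_{\mathsf u}}U+G,\ \sqrt{h_{\mathsf v}}V+G')$ for Gaussian side information.

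## IV. Information-Theoretic Results

Let $\mathcal S_\mu(z)=\int\mu(d\gamma)/(z-\gamma)$, and set
$$c_1(z)=z\,\mathcal S_\mu(z^2),\qquad c_2(z)=c_1(z)+(\alpha-1)/z.$$
For almost every $s>0$, use the boundary values from the upper half-plane to define
$$J_\lambda(s)=\begin{pmatrix}\lambda^2|c_2|^2&-\lambda\Re(c_1+c_2)\\-\lambda\Re(c_1+c_2)&\lambda^2|c_1|^2\end{pmatrix}.$$
Let $\tau$ be the law of $\sqrt\gamma$ under $\mu$, plus $(\alpha-1)\delta_0$. At $s=0$, only the lower-right entry of a matrix is kept, and $J_\lambda(0)=(\alpha-1)\lambda^2\int\gamma^{-1}d\mu$. Since the Hilbert transform is bounded on $L^2$, we have $J_\lambda\in L^1(\tau)$. Appendix A shows that $I+J_\lambda\succ0$ $\tau$-almost everywhere.

For $\rho=\operatorname{diag}(\rho_{\mathsf u},\rho_{\mathsf v})\succeq0$, put
$$\Gamma_\lambda(\rho)=\frac12\int\log\det(I+\rho+J_\lambda)\,d\tau,\qquad e_{\mathsf u}=2\,\partial_{\rho_{\mathsf u}}\Gamma_\lambda,\qquad e_{\mathsf v}=\frac2\alpha\,\partial_{\rho_{\mathsf v}}\Gamma_\lambda.$$
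With $\Phi_{\mathsf u},\Phi_{\mathsf v}$ the transforms (4) of $i_{P_{\mathsf u}},i_{P_{\mathsf v}}$, define
$$\mathcal I(\lambda,P_{\mathsf u},P_{\mathsf v};h)=\min_{\rho\succeq0}\big[\Phi_{\mathsf u}(\rho_{\mathsf u})+\alpha\Phi_{\mathsf v}(\rho_{\mathsf v})+\Gamma_\lambda(\rho+h)\big]. \tag{8}$$

**Theorem 1 (Mutual Information).** Under Assumptions 1 and 2,
$$\frac1{Nr}I(U,V;Y)-\frac1r\sum_{k=1}^r\mathcal I(\lambda_k,P_{\mathsf u,k},P_{\mathsf v,k};0)\longrightarrow0.$$

By Proposition 1 below, (8) has a largest minimizer $\rho^*(h)$. Set $m_\bullet^*(\lambda)=1-e_\bullet(\rho^*(0))$ for $\bullet\in\{\mathsf u,\mathsf v\}$.

**Theorem 2 (Minimum Mean Square Error).** Suppose in addition that the priors do not depend on $k$ or $N$, and that $\frac1r\sum_k\delta_{\lambda_k}\to\varrho$ weakly. Take posterior means given $Y$ and $y_{(h,h)}$. As $N\to\infty$ (in upper or lower limit) and then $h\downarrow0$,
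$$\frac{\mathbb E\|U-\langle U\rangle\|_F^2}{Nr}\to\int(1-m_{\mathsf u}^*)\,d\varrho,\qquad\frac{\mathbb E\|V-\langle V\rangle\|_F^2}{Mr}\to\int(1-m_{\mathsf v}^*)\,d\varrho,$$
$$\frac{\mathbb E\|U\Lambda V^\top-\langle U\Lambda V^\top\rangle\|_F^2}{NMr}\to\int\lambda^2(1-m_{\mathsf u}^*m_{\mathsf v}^*)\,d\varrho.$$

*Consistency Check with Gaussian Noise.* For $W(\gamma)=\gamma$, one has $\det(I+J_\lambda)=\lambda^2(z-s^2)$ with $z=(1+\alpha\lambda^2)(1+\lambda^2)/\lambda^2$. If $\alpha\lambda^4<1$, then $\mathcal S_\mu(z)=\lambda^2/(1+\lambda^2)$, and differentiating in $\lambda^2$ gives $\Gamma_\lambda(0)=\alpha\lambda^2/2$. Gaussian priors have $\Phi_\bullet=0$. Thus (8) returns $\alpha\lambda^2/2$, the known value below the spectral threshold [3].

## V. Relation with the Replica Prediction and OAMP

### A. The Saddle Point Equations

The diagonal entries of $J_\lambda$ and the square of its off-diagonal entry are the functions $\mathcal J_{\mathsf{uu}},\mathcal J_{\mathsf{vv}},\mathcal J_{\mathsf{uv}}$ of [1]. In the spectral form of [1, Sec. V-B], the replica saddle point equations read
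$$1-m_\bullet=e_\bullet(\rho)=\operatorname{mmse}_{P_\bullet}(\hat m_\bullet),\qquad\rho_\bullet=\frac1{1-m_\bullet}-\hat m_\bullet-1,\qquad\hat m_\bullet\ge0. \tag{9}$$

**Proposition 1.** The problem (8) has a largest minimizer $\rho^*(h)$, which tends to $\rho^*(0)$ as $h\downarrow0$. The point $\rho^*(0)$ gives a solution of (9) with $m_\bullet=m_\bullet^*$. At $h=0$, the value of (8) is the minimum over all solutions of (9) of
$$i_{P_{\mathsf u}}(\hat m_{\mathsf u})+\alpha\, i_{P_{\mathsf v}}(\hat m_{\mathsf v})+\tfrac12\log(1-m_{\mathsf u})+\tfrac\alpha2\log(1-m_{\mathsf v})+\Gamma_\lambda(\rho). \tag{10}$$

The proof is in Appendix C. It is shown in [1] that (9) are also the fixed point equations of the OAMP state evolution of [10]. When their solution is unique, the error of OAMP at that fixed point is therefore the MMSE of Theorem 2.

### B. Examples

*1) The Rank Condition Is Sharp.* Take Gaussian noise, Gaussian priors and $\lambda_k=\lambda$ with $0<\alpha\lambda^4<1$. If $r/N\to\delta>0$, the entrywise Gaussian capacity bound gives
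$$\limsup\frac{I(U,V;Y)}{Nr}\le\frac\alpha{2\delta}\log(1+\delta\lambda^2)<\frac{\alpha\lambda^2}2.$$
So Theorem 1 fails at every proportional rank.

*2) Side Information Is Needed.* A single spike can create several outliers, whose relative signs must then be recovered [10]. For Gaussian priors, this defeats the value $1-m_{\mathsf u}^*m_{\mathsf v}^*$ predicted in [1, Result 2] for the spike MMSE given $Y$ alone.

Take $M=2N$, $r=\lambda=1$ and Gaussian priors. Let $W(\gamma)=2\gamma^2-8\gamma+\log\gamma$, with the logarithm replaced on $[0,\frac12]$ by its tangent at $\frac12$. Then $\mu$ is the semicircle law on $[1,3]$, as in the first example of [1].

Here $\rho^*(0)=0$. With the measure $\nu$ of (19)–(20) in Appendix A, $m^*_{\mathsf u}$ and $\alpha m^*_{\mathsf v}$ are the masses of the diagonal entries of $\nu_\perp$. As a function of $\gamma=z^2$, we have $c_1c_2=\gamma\mathcal S_\mu^2+\mathcal S_\mu$. This is negative at $0$, equals $2$ at $1$, equals $14$ at $3$, and vanishes at infinity. So $c_1c_2=1$ has a root on each side of the bulk. By (19), both roots give atoms of $\nu_{11}$ and of $\nu_{22}$.

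Let $\mathbf p_i,\mathbf q_i$ be the singular vectors of $Y$. Equivariance under the sign flips that fix $Y$ shows that $\mathbb E[uv^\top|Y]$ is a combination of the $\mathbf p_i\mathbf q_i^\top$. Its mean squared norm is therefore at most $\mathbb E\sum_i(\mathbf p_i^\top u)^2(\mathbf q_i^\top v)^2$. The portmanteau theorem, applied to the diagonal of $[0,\infty)^2$, gives
$$\limsup\frac{\mathbb E\|\mathbb E[uv^\top|Y]\|_F^2}{NM}\le\frac1\alpha\sum_{s>0}\nu_{11}(\{s\})\nu_{22}(\{s\})<m^*_{\mathsf u}m^*_{\mathsf v}.$$
The spike MMSE given $Y$ thus stays strictly above the prediction.

## VI. Derivation of the Information-Theoretic Results

We feed the spiked channel a noisy copy of the signal. When the copy is independent of the signal, the problem splits into scalar channels and a spiked model with Gaussian priors. Rotational invariance yields a differential equation that propagates this information to every noise level.

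### A. Reductions

Mirsky's inequality $\sum_i|s_i(X)-s_i(X')|\le\|X-X'\|_1$ for singular values gives
$$|\mathcal W(X)-\mathcal W(X')|\le CN(1+\|X\|+\|X'\|)^C\|X-X'\|_1. \tag{11}$$

**Lemma 1 (Stability).** Let $(S,S',y)$ be independent of $Z$, with $\|S'\|\le C$. Then
$$I(S;S+Z|y)\le I(S';S'+Z|y)+\kappa_N+CN\,\mathbb E\big[(1+\|Z\|+\|S\|)^C\|S-S'\|_1\big].$$

*Proof.* Let $q(\cdot|y)=\mathbb E[f(\cdot-S')|y]$. By (2), the left side is at most $\kappa_N+\mathbb E\log[f(Z)/q(S+Z|y)]$. By (11), replacing $S$ with $S'$ costs at most the last term in the statement. The resulting expectation is at most $I(S';S'+Z|y)$, by the lower bound in (2). ∎

Taking $S'=0$ shows that the spiked channel carries $O(Nr)$ nats.

*1) Clipping.* For an $n\times r$ matrix, let $\pi$ cap the singular values at $2\sqrt n$. This map is $1$-Lipschitz in Frobenius norm and commutes with orthogonal maps on both sides. The *clipped model* has spike $S^\circ(U,V)=\pi(U)\Lambda\pi(V)^\top/N$.

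By (7), clipping is inactive on an event $\Omega$ of probability $1-o(1)$. It changes the information by $o(Nr)$. One inequality is Lemma 1. For the other, reveal $1_\Omega$ at a cost of $\log2$. The two channels agree on $\Omega$, and the clipped one carries $O(Nr)$ nats on $\Omega^c$.

In the clipped model, Lemma 1 applies in both directions. Changing $(U,V,\Lambda)$ to $(U',V',\Lambda')$ therefore changes the information in $Y$, given any side information independent of $Z$, by at most
$$\kappa_N+C\sqrt{Nr}\,\mathbb E\big(\|U-U'\|_F+\|V-V'\|_F\big)+CN\|\Lambda-\Lambda'\|_1. \tag{12}$$

*2) Rigid Noise.* Call the noise *rigid* if, almost surely, $\|Z\|\le C$ and its ordered singular values lie within $N^{-2/3}$ of deterministic numbers.

Divide $[0,C_0]$ into intervals of length at most $N^{-2/3}$, and let $\mathcal N$ list the number of singular values in each. Its entropy is $O(N^{2/3}\log N)$, so revealing it changes the information by $o(N)$. The conditional laws of $Z$ are bi-invariant, and their mean relative entropy with respect to $f$ is $o(N)$.

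Hence there is a set of values of $\mathcal N$, of probability $1-o(1)$, along any sequence of which the conditional noise is rigid and satisfies Assumption 2. The other values contribute $o(Nr)$, by Lemma 1 with $S'=0$. It therefore suffices to treat rigid noise.

*3) Finitely Many Types.* The core of the proof is the following statement.

**Proposition 2.** Consider the clipped model with rigid noise, and with either $r=1$ or $r\to\infty$. Suppose the columns fall into finitely many fixed types $(\lambda_j,P_{\mathsf u,j},P_{\mathsf v,j})$, in limiting proportions $w_j>0$. Then, for every $h\ge0$,
$$\frac1{Nr}I(U,V;Y,y_h)\to\sum_jw_j\,\mathcal I(\lambda_j,P_{\mathsf u,j},P_{\mathsf v,j};h).$$

*Proof of Theorem 1 from Proposition 2.* By the two reductions above, the proposition also holds in the original model. Its case $r=1$ and (12) show that $\mathcal I(\cdot\,;0)$ is Lipschitz in $\lambda$, and in the priors for the quadratic Wasserstein distance.

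The parameter set is totally bounded. By (12), we may round the parameters to a finite $\varepsilon$-net at a cost of $C\varepsilon Nr+o(Nr)$. Along a subsequence, the proportions converge, and either $r\to\infty$ or $r$ is constant. If $r\to\infty$, reassign the types of vanishing proportion using (12), and apply the proposition.

For constant $r$, use subadditivity. If $X_1,X_2,\dots$ are independent groups of columns, then
$$I(U,V;Y,y_h)\le\sum_iI\big(X_i;Y,y_h\,\big|\,(X_l)_{l\ne i}\big). \tag{13}$$
Each term is the information of the model containing that group alone. Groups of one column give the upper bound. For the lower bound, apply (13) to the model made of $\lfloor\sqrt N\rfloor$ independent copies of the whole signal, which is covered by Proposition 2. ∎

From now on we work in the setting of Proposition 2.

### B. Gaussian Priors and Overlap Concentration

We need two lemmas, proved in Appendices A and B.

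**Lemma 2 (Gaussian Priors).** Let $U,V$ be standard Gaussian, and let columns of type $j$ receive side information of strength $\rho_j$. Then the total information, divided by $Nr$, converges to $\Gamma(\rho):=\sum_jw_j\Gamma_{\lambda_j}(\rho_j)$.

The next lemma applies to the model with side information, with $T=U$ or $V$ and any bounded strengths. It also applies to the interpolating model defined below, with $T=(U,\tilde U)$ or $(V,\tilde V)$. Let $T$ have size $n\times d$. Put $\Delta=T-\langle T\rangle$ and $\mathcal E_0=\mathbb E\Delta^\top\Delta/n$. Let $\mathcal E_\eta$ be the same matrix after also observing $\sqrt\eta\,T+G$.

**Lemma 3 (Overlap Concentration).** Suppose $\lim_{\eta\downarrow0}\limsup_N\frac1r\operatorname{Tr}(\mathcal E_0-\mathcal E_\eta)=0$.

(a) If an $n\times d$ matrix $F$ is conditionally independent of $T$ given the data, and $\|F\|/\sqrt n$ has bounded moments, then $\Delta^\top F/n\approx0$. This part needs neither clipping nor rigidity.

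(b) $\Delta^\top\Delta/n\approx\mathcal E_0$.

By concavity, the hypothesis holds wherever the limiting information is differentiable in the strength of the side information.

### C. The Interpolating Model

A *link* $\ell$ is a side ($\mathsf u$ or $\mathsf v$) together with a type $j$. Its weight $\omega_\ell$ is $w_j$ or $\alpha w_j$, respectively, and its prior is $P_\ell$. Give each link a number $c\in(-1,1)$ and a $2\times2$ matrix $H\succ0$. For every entry $x$ in that link, independently, set
$$\tilde x=cx+\sqrt{1-c^2}\,G,\qquad y=H^{1/2}(x,\tilde x)^\top+G'.$$
The data are all the $y$'s and $Y=S^\circ(\tilde U,\tilde V)+Z$. For each link, write
$$L_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}^{-1},\qquad L=L_c+H=\begin{pmatrix}a&-\beta\\-\beta&b\end{pmatrix},\qquad\Theta=L^{-1}.$$
The matrix $L$ ranges over $\mathcal D=\{L\succ0:\Theta_{11}<1,\ \Theta_{22}<1\}$. Every $L\in\mathcal D$ is reached with $c=\Theta_{12}$. Define
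$$\Psi_N(c,H)=\frac1{Nr}I(U,\tilde U,V,\tilde V;y,Y)+\sum_\ell\frac{\omega_\ell}2\log\det L_{c_\ell}.$$

Set $(m,\tilde m)^\top=\Theta H^{1/2}y$ and $(\xi,\tilde\xi)=(x-m,\tilde x-\tilde m)$. For a Gaussian prior, these two pairs are independent Gaussians with covariances $L_c^{-1}-\Theta$ and $\Theta$. For a general prior, the conditional law given $x$ and all second moments are the same as in the Gaussian case.

**Lemma 4.** If $(c,H)$ and $(c',H')$ give the same $L$ on every link, then $\Psi_N(c,H)-\Psi_N(c',H')\to0$.

*Proof.* Write $\tilde m=\theta_1m/\sqrt{1-\Theta_{11}}+\theta_2g$, where $g$ is standard Gaussian and independent of $(x,m,\tilde\xi)$. Here $\theta_1^2+\theta_2^2=1-\Theta_{22}$ and $\theta_2>0$. The law of $(x,m,\tilde\xi,g)$ depends only on $L$, and observing $y$ amounts to observing $(m,g)$. Couple the two models through these four variables.

We have $I(x;y)=i_{P_\ell}(1/\Theta_{11}-1)$, while $I(\tilde x;y|x)$ does not depend on the prior. Computing the latter in the Gaussian case gives
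$$I(x,\tilde x;y)+\tfrac12\log\det L_c=i_{P_\ell}(1/\Theta_{11}-1)+\tfrac12\log b,$$
which depends only on $L$.

It remains to compare the information in $Y$ given $y$. On the $\mathsf u$ side, let $F$ be the observed $N\times2r$ matrix with entries $m/\sqrt{1-\Theta_{11}}$ and $g$. The two versions of $\tilde m$ are $F\theta$ and $FO\theta$, for deterministic $\theta\in\mathbb R^{2r\times r}$ and $O\in\mathbb O(2r)$. Put $\hat F=F(F^\top F)^{-1/2}$, and define the orthogonal matrix
$$R_{\mathsf u}=I+\hat F(O-I)\hat F^\top.$$
By (7), $\|F^\top F/N-I\|\to0$ and $\|F^\top\tilde\xi\|/N\to0$ in probability. Therefore $\|R_{\mathsf u}\tilde U-\tilde U'\|=o(\sqrt N)$ in probability.

Construct $R_{\mathsf v}$ in the same way. The observer may replace $Y$ with $R_{\mathsf u}YR_{\mathsf v}^\top$. The rotated noise has the same law and is still independent of the other variables, so (12) concludes the proof. ∎

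For fixed $c$, the functions $\Psi_N(c,\cdot)$ are concave, uniformly Lipschitz and locally bounded. Pass to a subsequence along which they converge for all rational $c$. By Lemma 4, they converge for every $c$, and the limits form a single locally concave function $\Psi((L_\ell)_\ell)$.

### D. The Rotation Identity

At a point of differentiability, define $E_\ell$ by $d\Psi=\sum_\ell\frac{\omega_\ell}2\operatorname{Tr}(E_\ell\,dL_\ell)$. It is the limit of the average $2\times2$ error matrix of $(x,\tilde x)$ on link $\ell$.

**Lemma 5.** At such points, $E_\ell^{-1}=L_\ell+\operatorname{diag}(p_\ell,\tilde p_\ell)$. The numbers $p_\ell,\tilde p_\ell$ are nonnegative and nondecreasing in $L_\ell$.

*Proof.* Revealing $(\tilde U,\tilde V)$ leaves scalar channels for the $x$'s, so $E_\ell\succeq\operatorname{diag}(\varepsilon,0)$ for some $\varepsilon>0$. Revealing $(U,V)$ leaves independent Gaussian $\tilde x$'s given $y$, about which $Y$ carries $O(Nr)$ nats. The Gaussian rate–distortion bound then gives $E_\ell\succeq\operatorname{diag}(0,\varepsilon)$. Thus $E_\ell$ is invertible.

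Linear estimation from $y$ gives $E_\ell^{-1}\succeq L_\ell$, and (3) shows that $E_\ell^{-1}-L_\ell$ is nondecreasing. We must show that this matrix is diagonal. We treat the $\mathsf u$ side; the other is identical.

Choose $c=\Theta_{12}$ on every link, so that $\tilde m$ is independent of $(x,m,\tilde\xi)$. For skew-symmetric $A$, apply $e^{tA}$ on the left to $(\tilde U,\tilde m,Y)$ and leave all other variables fixed. The only factor of the joint density that changes is $\exp(\sum_l\beta_l\xi_l^\top\tilde\xi_l)$, where $l$ runs over columns.

Let $\delta=U-\langle U\rangle$ and $\tilde\delta=\tilde U-\langle\tilde U\rangle$. In the rotated model, the mean posterior covariance of $U_{ik}$ and $\tilde U_{jk}$ is $\mathbb E[\delta_{ik}(e^{tA}\tilde\delta)_{jk}]$. We can also differentiate it through the density. The variations of the posterior means then contribute nothing, because $\langle\delta\rangle=\langle\tilde\delta\rangle=0$. Hence
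$$\mathbb E[\delta_{ik}(A\tilde\delta)_{jk}]=-\mathbb E\Big[\delta_{ik}\tilde\delta_{jk}\sum_l\beta_l\,\xi_l^\top A\tilde\xi_l\Big].$$
Take $A=\mathbf e_j\mathbf e_i^\top-\mathbf e_i\mathbf e_j^\top$ and sum over $i,j$:
$$(N-1)\,\mathbb E(\delta^\top\tilde\delta)_{kk}=\sum_l\beta_l\,\mathbb E\big[(\delta^\top\xi)_{kl}(\tilde\delta^\top\tilde\xi)_{kl}-(\delta^\top\tilde\xi)_{kl}(\tilde\delta^\top\xi)_{kl}\big]. \tag{14}$$

The matrix $(\xi,\tilde\xi)$ is $\Delta=(\delta,\tilde\delta)$ plus a function of the data. So Lemma 3 gives $\Delta^\top(\xi,\tilde\xi)/N\approx\mathcal E_0$.

Columns of one type are exchangeable. The $2\times2$ block of $\mathcal E_0$ joining columns $k\ne l$ therefore depends only on their types. Since $\|\mathcal E_0\|\le C$, these blocks are $O(1/r)$, and their total squared Frobenius norm is $O(1)$. They are negligible if $r\to\infty$ and absent if $r=1$.

Dividing (14) by $N^2$ and averaging over the columns of link $\ell$ now yields $(E_\ell)_{12}=\beta_\ell\det E_\ell$. Equivalently, $(E_\ell^{-1})_{12}=-\beta_\ell$. ∎

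### E. Solving the Differential Equation

**Lemma 6.** Let $\Psi$ be locally Lipschitz on $\mathcal D$. Suppose that, on a set of full measure, $2\nabla\Psi=(L+\operatorname{diag}(p,\tilde p))^{-1}$ with $p,\tilde p\ge0$ nondecreasing in $L$. Suppose also that $\Psi(\operatorname{diag}(a,b))=\psi_1(a-1)+\psi_2(b-1)$, with $\psi_1,\psi_2$ regular. Then, for $\beta\ge0$,
$$\Psi(L)=\inf_{p\ge0}\Big[\Phi_{\psi_1}(p)+\tfrac12\log(a+p)+\psi_2\Big(b-1-\frac{\beta^2}{a+p}\Big)\Big]. \tag{15}$$

*Proof.* Fix the compact set
$$\mathcal K=\{L\in\mathcal D:\ \beta\ge0,\ \ a,b\le a_0,\ \ \Theta_{11},\Theta_{22}\le1-\eta\},$$
and let
$$\varphi(L)=\min_{0\le p_1,p_2\le p_0}\Big[\Phi_{\psi_1}(p_1)+\Phi_{\psi_2}(p_2)+\tfrac12\log\det(L+\operatorname{diag}(p_1,p_2))\Big].$$
For all large $p_0$, (5) gives $\varphi=\Psi$ on $\mathcal K\cap\{\beta=0\}$. We show that $\varphi=\Psi$ almost everywhere on $\mathcal K$. Letting $p_0\to\infty$ and minimizing over $p_2$ by (5) then gives (15), first almost everywhere and then everywhere by continuity.

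*A common transport equation.* By (6), the largest minimizer $(p_1,p_2)(L)$ is nondecreasing. Almost everywhere, $2\nabla\varphi=(L+\operatorname{diag}(p_1,p_2))^{-1}$. Take one coefficient from each function, and set
$$K=L+\operatorname{diag}(p_1,\tilde p),\qquad\Xi=-\frac{K\Sigma K}{\det K}=-\Sigma+\frac{2\beta K}{\det K}.$$
Both $2\nabla\Psi$ and $2\nabla\varphi$ have the form $E=(K+t\,\mathbf e_i\mathbf e_i^\top)^{-1}$. By the Sherman–Morrison formula, $KEK-K$ is diagonal. So $\operatorname{Tr}(E\,\Xi)=2\beta/\det K$ in both cases, and
$$\operatorname{Tr}\big(\Xi\,\nabla(\Psi-\varphi)\big)=0\quad\text{almost everywhere.} \tag{16}$$

*The backward flow.* The functions $p_1,\tilde p$ are locally bounded, being monotone. Mollify them at scale $\varepsilon$, which preserves nonnegativity and monotonicity. Let $\Xi_\varepsilon$ be the resulting smooth field, and run $\dot L=-\Xi_\varepsilon(L)$ from $\mathcal K$ until $\beta=0$.

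Along this flow, $\dot\beta\le-1$ and $\dot a,\dot b\le0$. Also, with the mollified coefficients,
$$\dot\Theta_{11}=(\Theta\,\Xi_\varepsilon\Theta)_{11}=-\frac{2(1+p_1\Theta_{11})\,\tilde p\,\Theta_{12}}{\det K}\le0,$$
and likewise $\dot\Theta_{22}\le0$. The flow therefore stays in $\mathcal K$ and reaches $\beta=0$ in bounded time.

*Volume control.* At fixed $L$,
$$\frac{\partial\Xi}{\partial p_1}=-\frac{2\beta\,K\mathbf e_2\mathbf e_2^\top K}{(\det K)^2}\preceq0,\qquad\frac{\partial\Xi}{\partial\tilde p}=-\frac{2\beta\,K\mathbf e_1\mathbf e_1^\top K}{(\det K)^2}\preceq0.$$
The divergence of $\Xi_\varepsilon$ consists of bounded terms and of the derivatives of the mollified $p_1,\tilde p$ in these two directions. Those derivatives are nonpositive. Thus $\operatorname{div}\Xi_\varepsilon\le C$, and the Jacobian of the flow is bounded below, uniformly in $\varepsilon$.

Integrating along trajectories and changing variables gives
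$$\int_{\mathcal K}|\Psi-\varphi|\le C\int_{\mathcal K}\big|\operatorname{Tr}\big(\Xi_\varepsilon\nabla(\Psi-\varphi)\big)\big|.$$
By (16) and dominated convergence, the right side vanishes as $\varepsilon\to0$. ∎

### F. Final Steps

Fix a link $\ell$. For almost every value of the other links, Lemma 5 gives the gradient hypothesis of Lemma 6 for $\Psi/\omega_\ell$.

At $\beta_\ell=0$, take $c_\ell=0$. The $x$'s of the link are then seen only through scalar channels, so $\psi_1=i_{P_\ell}$. The remaining term $\psi_2$ is regular, by (3) and the rate–distortion bound used in Lemma 5. Thus (15) holds, and it extends by continuity to all values of the other links.

Apply (15) to each link in turn. Once all links are diagonal, Lemma 2 evaluates what remains. With $\Phi_\ell$ the transform of $i_{P_\ell}$, we obtain
$$\Psi=\inf_{p\ge0}\Big\{\sum_\ell\omega_\ell\big[\Phi_\ell(p_\ell)+\tfrac12\log(a_\ell+p_\ell)\big]+\Gamma\Big(\big(b_\ell-1-\tfrac{\beta_\ell^2}{a_\ell+p_\ell}\big)_\ell\Big)\Big\}. \tag{17}$$
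This limit does not depend on the subsequence.

Now take $c_\ell=\sqrt{1-\varepsilon}$ and $H_\ell=\operatorname{diag}(h_\ell,0)$, which is allowed by Lipschitz continuity in $H$. By (17), the normalized information of the interpolating model tends to
$$\inf_{p\ge0}\Big[\sum_\ell\omega_\ell\Phi_\ell(p_\ell)+\Gamma^\varepsilon(p+h)\Big], \tag{18}$$
where
$$\Gamma^\varepsilon(\rho)=\sum_\ell\frac{\omega_\ell}2\log(1+\varepsilon\rho_\ell)+\Gamma\Big(\big(\tfrac{(1-\varepsilon)\rho_\ell}{1+\varepsilon\rho_\ell}\big)_\ell\Big).$$
By (12), the quantity (18) is within $C\sqrt\varepsilon+o(1)$ of $I(U,V;Y,y_h)/(Nr)$, with $C$ independent of $(h_\ell)_\ell$.

Apply this first to Gaussian priors. There $\Phi_\ell=0$ and the infimum is at $p=0$, so Lemma 2 gives $\sup|\Gamma^\varepsilon-\Gamma|\le C\sqrt\varepsilon$. For general priors, we may therefore let $\varepsilon\to0$ in (18). The resulting infimum separates over the types, which proves Proposition 2. ∎

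## VII. Conclusion and Future Work

Under trace-ensemble noise, $o(N)$ independent centered spikes contribute additively to the mutual information. Each contribution is determined by the rank-one saddle point equations. This paper does not treat rank proportional to $N$, where additivity fails. It also leaves open which priors allow the side information in Theorem 2 to be removed, and whether efficient algorithms attain these errors at growing rank.

## Appendix A. Proof of Lemma 2

*1) The Spectral Measure of a Spike.* At rank one, these measures were computed in [10]. Let $(s_i,\mathbf p_i,\mathbf q_i)_{i\le N}$ be the singular triples of $Y$. For a column $x=(u,v)$, put $x_i=(\mathbf p_i^\top u,\mathbf q_i^\top v)^\top$, and let $v_\perp$ be the part of $v$ orthogonal to all $\mathbf q_i$. Define
$$\nu_x=\frac1N\sum_ix_ix_i^\top\delta_{s_i}+\frac{\|v_\perp\|^2}N\,\mathbf e_2\mathbf e_2^\top\delta_0.$$
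A *test function* is a bounded continuous map $B$ from $[0,\infty)$ to symmetric $2\times2$ matrices, with $B(0)$ diagonal. Let $B(Y)$ act by $B(s_i)$ on $x_i$ and by $B_{22}(0)$ on $v_\perp$.

Let $\hat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ and $X=\operatorname{diag}(U,V)$. For large real $z$, the Hanson–Wright inequality and a net of size $e^{O(r)}$ give
$$\tfrac1NX^\top(z-\hat Z)^{-1}X-\operatorname{diag}(c_1I_r,c_2I_r)\to0$$
in operator norm, in probability. Woodbury's identity then gives the corresponding limit for $Y$. So $\nu_x$ converges in probability against test functions, uniformly over columns of strength $\lambda$, to the measure $\nu$ determined by
$$\int\frac1{z^2-s^2}\begin{pmatrix}z\,d\nu_{11}&s\,d\nu_{12}\\s\,d\nu_{12}&z\,d\nu_{22}\end{pmatrix}=\mathcal G(I-\lambda\Sigma\mathcal G)^{-1},\qquad\mathcal G=\operatorname{diag}(c_1,c_2), \tag{19}$$
with $\nu_{12}(\{0\})=0$. This step needs neither clipping nor rigidity.

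At $z=s+\mathrm i0$, we have $\Im c_1=\Im c_2$ and $(I-\lambda\Sigma\mathcal G)(I-\lambda\Sigma\mathcal G)^*=I+J_\lambda$. This matrix is invertible when $\Im c_1\ne0$. Otherwise $c_1c_2=\lambda^{-2}$ would be real, which forces $c_2=-\bar c_1$ and hence $c_1c_2<0$.

The imaginary part of (19) is thus $(\Im c_1)(I+J_\lambda)^{-1}$. Its residue at zero is $(\alpha-1)\mathbf e_2\mathbf e_2^\top/(1+J_\lambda(0))$. Consequently
$$\nu=(I+J_\lambda)^{-1}\tau+\nu_\perp, \tag{20}$$
where $\nu_\perp$ is carried by a $\tau$-null set.

*2) Lower Bound.* By continuity, we may assume $\rho\succ0$ for each type. For a test function $B\succeq0$, put $R=(B+\rho)^{-1}$. Let $y$ be the side information on column $x$. Let $q$ be the density of $\mathcal N(R(Y)\rho^{1/2}y,\,R(Y))$ relative to the standard Gaussian law.

Apply (2) with $F$ the sum of the $\log q(x)$ over columns. The information is at least $\sum_x\mathbb E\log q(x)$, and
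$$\frac2N\mathbb E\log q(x)\to\int\log\det(B+\rho)\,d\tau+1+\alpha-\int\operatorname{Tr}(BRB\,d\nu)-\int\operatorname{Tr}(\rho R)\,d\tau. \tag{21}$$

Let $B_t$ equal $0$ on the carrier of $\nu_\perp$ and on $\{\|J_\lambda\|>t\}$, and $I+J_\lambda$ elsewhere. Approximate $B_t$ by test functions, boundedly and $(\tau+\operatorname{Tr}\nu)$-almost everywhere. For $B=B_t$, the last two integrals in (21) add up to $1+\alpha$, by (20). As $t\to\infty$, the right side of (21) therefore tends to $2\Gamma_\lambda(\rho)$.

*3) Upper Bound.* By (13) and the clipping reduction, it suffices to take $r=1$. Use the upper bound in (2), with the data density computed under the noise law $f$. Apply Jensen's inequality to that density, with $x'$ drawn from the Gaussian law above. This gives
$$I(x;Y,y)\le\kappa_N+\mathbb E\log q(x)+\mathbb E[\mathcal H(x')-\mathcal H(x)],$$
where $\mathcal H(x)=\mathcal W(Y-S^\circ(x))-\mathcal W(Y)-\frac12x^\top(B(Y)-I)x$.

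The measure $\nu_{x'}$ converges to $\nu'=R\rho\,\nu\,\rho R+(R\rho R+R)\tau$. As $B\to B_t$, (20) shows that $\nu'-\nu$ tends in total variation to $2\rho^{-1}\tau$ restricted to $\{\|J_\lambda\|>t\}$. On that set $B_t=0$, and its mass vanishes as $t\to\infty$. So the quadratic part of $\mathcal H$ contributes nothing in these limits.

When $W$ is a polynomial and clipping is inactive, the rest of $\mathcal H(x)/N$ is a fixed polynomial in finitely many moments of $\nu_x$. Its contribution vanishes too. For general $W$, approximate in $C^1$ on a compact interval; Mirsky's inequality makes the error in $\mathcal H/N$ uniformly small. ∎

## Appendix B. Proof of Lemma 3

*Part (a).* Let $\Pi$ project onto the column space of $F$. Revealing $F$ does not change the posterior of $T$. The extra observation $\sqrt\eta\,T+G$ estimates $\Pi T$ with mean squared error at most $d^2/\eta$. It moves the posterior mean by $n\operatorname{Tr}(\mathcal E_0-\mathcal E_\eta)$ in mean square. Hence
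$$\mathbb E\|\Pi\Delta\|_F^2\le d^2/\eta+n\operatorname{Tr}(\mathcal E_0-\mathcal E_\eta).$$
Letting $N\to\infty$ and then $\eta\downarrow0$ shows that the left side is $o(nr)$. Finally, $\|\Delta^\top F\|_F\le\|F\|\,\|\Pi\Delta\|_F$.

*Part (b).* Put $\mathcal E=\langle\Delta^\top\Delta\rangle/n$. We have
$$\Delta^\top\Delta-n\mathcal E=T^\top T-\langle T^\top T\rangle-\Delta^\top\langle T\rangle-\langle T\rangle^\top\Delta.$$
By (7) and (a), it suffices to prove that $\mathbb E\|\mathcal E-\mathcal E_0\|_1=o(r)$.

*1) An Adaptive Observation.* For $0\preceq D\preceq I$, let $I_D$ be the total information after also observing $\sqrt\eta\,TD^{1/2}+G$. Integrating the gradient gives
$$I_D-I_0\ge\tfrac{\eta n}2\operatorname{Tr}(D\mathcal E_\eta).$$
Take an $\varepsilon$-net of such matrices in operator norm, of size $e^{O(r^2)}$. Let $\hat D$ be a net point within $\varepsilon$ of the projector onto the negative eigenspace of $\mathcal E-\mathcal E_\eta$. It is a function of the data.

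Let $\hat I$ be the total information when the extra observation uses $\hat D$. Concavity, applied conditionally on the data, gives $\hat I-I_0\le\frac{\eta n}2\mathbb E\operatorname{Tr}(\hat D\mathcal E)$. We claim that
$$\hat I\ge\mathbb EI_{\hat D}-o(Nr). \tag{22}$$
Granting this, $\mathbb E\operatorname{Tr}(\mathcal E-\mathcal E_\eta)_-\le C\varepsilon r+o(r)$. Since
$$\mathbb E\|\mathcal E-\mathcal E_0\|_1\le2\operatorname{Tr}(\mathcal E_0-\mathcal E_\eta)+2\,\mathbb E\operatorname{Tr}(\mathcal E-\mathcal E_\eta)_-,$$
letting $\varepsilon,\eta\downarrow0$ proves (b).

*2) A Continuous Proxy.* Let $t_*\sim P$ collect the hidden matrices. Write all Gaussian observations, including the extra one, as $y=\mathcal A_Dt_*+g$, where $\|\mathcal A_D\|\le C$. Put
$$\mathcal H_D(t)=\tfrac12\|y-\mathcal A_Dt\|^2+\mathcal W(Y-S^\circ(t))-\mathcal W(Y),\qquad F_D=-\mathcal H_D(t_*)-\log\!\int\! e^{-\mathcal H_D}dP.$$
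By (2), $\hat I\ge\mathbb EF_{\hat D}$, and $I_D\le\mathbb EF_D+\kappa_N$ for deterministic $D$.

The $\mathcal W$-term is at most $CNr$ in absolute value, and the Gibbs average of $\mathcal H_D$ is at most its $P$-average. So the gradient of the log-integral in $y$ has norm at most $C(\|y\|+\sqrt{Nr})$.

For any $\varepsilon'>0$, replacing $Y$ with another bounded matrix $Y'$ changes the $\mathcal W$-term by at most
$$\varepsilon'Nr+C_{\varepsilon'}N\sqrt r\,\|Y-Y'\|_F.$$
For polynomial $W$, this holds because every word in the expansion contains $S^\circ$, and $\|S^\circ\|_F\le C\sqrt r$. The general case follows by $C^1$ approximation and Mirsky's inequality.

Now $F_D$ is a function of three independent objects:

- a vector $\zeta$ of $O(Nr)$ independent sub-Gaussian scalars;
- the singular vector matrices $R_1,R_2$ of $Z$;
- the singular values of $Z$.

Since $M>N$, we may take $R_1,R_2$ Haar on $SO(N)$ and $SO(M)$. By rigidity, any two vectors of singular values are within Euclidean distance $2N^{-1/6}$. The bounds above and (11) therefore give, for two configurations and uniformly in $D$,
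$$\frac{|F_D-F_D'|}{Nr}\le C\varepsilon'+C_{\varepsilon'}\Big[\Big(1+\frac{\|\zeta\|+\|\zeta'\|}{\sqrt{Nr}}\Big)\frac{\|\zeta-\zeta'\|}{\sqrt{Nr}}+\sum_i\frac{\|R_i-R_i'\|_F}{\sqrt r}+N^{-1/6}\Big]. \tag{23}$$

*3) Decoupling.* The entropy of $\hat D$ is $O(r^2)=o(Nr)$. By the chain rule, it bounds the mean relative entropies of the successive conditional laws of $\zeta,R_1,R_2$ given $\hat D$. Apply the transport inequalities of Section II to these laws in turn, and resample the singular values independently.

We obtain a configuration with the original law that is independent of $\hat D$. It satisfies $\mathbb E\|R_i-R_i'\|_F=o(\sqrt r)$, and $\zeta,\zeta'$ differ in $o(Nr)$ coordinates on average. Both vectors have bounded fourth moments, so Cauchy–Schwarz gives $\mathbb E\|\zeta-\zeta'\|^2=o(Nr)$. By (23),
$$\mathbb EF_{\hat D}\ge\mathbb EF'_{\hat D}-o(Nr)\ge\mathbb EI_{\hat D}-o(Nr).$$
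This proves (22). ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $\mathcal F_h$ be the function minimized in (8), and put $t=1/e_{\mathsf u}(\rho+h)-1-\rho_{\mathsf u}$. By Lemma 2, $\Gamma_\lambda(\rho+h)$ is regular in $\rho_{\mathsf u}$, so $t\ge0$. Jensen's inequality gives $t\le h_{\mathsf u}+\int(J_\lambda)_{11}\,d\tau$.

Replace $\rho_{\mathsf u}$ with $\rho_{\mathsf u}'=k_\psi(t)$, where $\psi=i_{P_{\mathsf u}}$. Regularity of $\Gamma_\lambda$ and (5) give
$$\mathcal F_h(\rho')-\mathcal F_h(\rho)\le\psi(t)-\Phi_{\mathsf u}(\rho_{\mathsf u})-\tfrac12\log(1+t+\rho_{\mathsf u})\le0.$$
Equality requires $t$ to attain the supremum defining $\Phi_{\mathsf u}(\rho_{\mathsf u})$. The right derivative at $t$ then forces $\rho_{\mathsf u}\le\rho_{\mathsf u}'$. The same argument applies to $\mathsf v$.

Hence the minimum is attained, and all minimizers lie in one box for bounded $h$. By (6), there is a largest minimizer, nondecreasing in $h$. Its limit as $h\downarrow0$ is a minimizer at $h=0$ that dominates $\rho^*(0)$, so it equals $\rho^*(0)$.

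At the largest minimizer, we must have $\rho'=\rho$. For $h=0$, this is (9) with $\hat m_\bullet=t$. Finally, by (5), the expression (10) equals $\mathcal F_0(\rho)$ at every solution of (9). ∎

*Proof of Theorem 2.*

*1) Vector Errors.* With fixed priors, only the strengths need rounding in Section VI-A. That argument therefore gives $I(U,V;Y,y_h)/(Nr)\to\int\mathcal I(\lambda;h)\,d\varrho$ for every $h$. At rank one, it also applies along any sequence $\lambda_N\to\lambda$.

By concavity, for all but countably many $h>0$, the map $h\mapsto\mathcal I(\lambda;(h,h))$ is differentiable at $h$ for $\varrho$-almost every $\lambda$. Fix such an $h$. For those $\lambda$, all minimizers in (8) have the same value of $e_{\mathsf u}+\alpha e_{\mathsf v}$. Each $e_\bullet$ is nonincreasing and there is a largest minimizer, so all minimizers have the same $e_{\mathsf u}$ and $e_{\mathsf v}$.

Thus $\mathcal I$ is differentiable in both variables at $(h,h)$. The vector errors converge to $\int(1-q_\bullet)\,d\varrho$, where $q_\bullet(\lambda)=1-e_\bullet(\rho^*(h)+h)$.

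*2) Rank One.* Let $\lambda_N$ tend to such a $\lambda$. We show that $u^\top\langle u\rangle/N\to q_{\mathsf u}(\lambda)$ in $L^2$. Let $u^\circ$ be the posterior mean in the clipped model with $\mathcal N$ revealed. By Lemma 3, both $u^\top u^\circ/N$ and $\|u^\circ\|^2/N$ tend to $q_{\mathsf u}$ in probability.

Apply this estimator to the original data and $\mathcal N$, and truncate its norm at $2\sqrt N$. The two sets of data agree with high probability, so its normalized error tends to $1-q_{\mathsf u}$. This is the optimal error both with and without $\mathcal N$, since $\mathcal N$ does not change the limiting information. By Pythagoras, the estimator is within $o(N)$ of $\langle u\rangle$ in mean square, which gives the claim.

*3) General Rank.* Let $\hat u_k$ be the posterior mean of $u_k$ when all other columns of $U$ and $V$ are revealed. This is a rank-one problem. By Step 1, $\hat U=(\hat u_k)_k$ has the same limiting error as $\langle U\rangle$, so $\mathbb E\|\hat U-\langle U\rangle\|_F^2=o(Nr)$.

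For $l\ne k$, the centered vector $u_l$ is independent of $\hat u_k$. Therefore
$$\sum_{l\ne k}\mathbb E(u_l^\top\hat u_k/N)^2\le r^2/N=o(r).$$
Together with Step 2, this gives $U^\top\langle U\rangle/N\approx Q_{\mathsf u}:=\operatorname{diag}(\mathbb Eu_k^\top\hat u_k/N)$.

Let $(U',V')$ be an independent sample from the posterior. Lemma 3(a), applied to $U'$ with $F=U$, gives $U^\top U'/N\approx Q_{\mathsf u}$. Likewise $V'^\top V/M\approx Q_{\mathsf v}$. Hence
$$\frac{\mathbb E\|\langle U\Lambda V^\top\rangle\|_F^2}{NMr}=\frac1r\,\mathbb E\operatorname{Tr}\Big(\Lambda\frac{U^\top U'}N\Lambda\frac{V'^\top V}M\Big)\to\int\lambda^2q_{\mathsf u}q_{\mathsf v}\,d\varrho.$$
Also $\mathbb E\|U\Lambda V^\top\|_F^2/(NMr)\to\int\lambda^2d\varrho$, and subtracting gives the spike error.

By Proposition 1, $q_\bullet\to m_\bullet^*$ as $h\downarrow0$. All three errors are monotone in $h$, so the countably many excluded values do not affect the limit. ∎
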